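# Density-Based Network Clustering without Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for the $k$-core decomposition and the densest subgraph of a large network reach accuracy $1+\varepsilon$ by working on a random sample. We ask what it costs to do without the sample, and answer this in the streaming model. With $p$ passes, the deterministic memory complexity of $(1+\varepsilon)$-approximate $k$-core decomposition is $\tilde\Theta(n^{1+1/p})$. With near-linear memory, every constant approximation factor takes $\Theta(\log n/\log\log n)$ deterministic passes, although one randomized pass is enough. For the largest coreness alone, the complexity is $\tilde\Theta(n^{1+1/(p+1)})$ at every factor between 1 and 2. Above factor 2, and for the densest subgraph, one deterministic pass with near-linear memory suffices. Our lower bounds are unconditional. Our algorithms use exponential time.

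## 1. Introduction

Two standard ways of finding dense regions of a network are the *densest subgraph*, which maximizes the ratio of edges to vertices, and the *$k$-core decomposition*. The latter assigns to each vertex its *coreness*, the largest $k$ for which the vertex lies in a subgraph of minimum degree $k$.

Ghaffari, Lattanzi and Mitrović (2019) study the two problems side by side in the massively parallel computation (MPC) model. Their $(2+\varepsilon)$-approximation of coreness accelerates a deterministic process, which deletes low-degree vertices for $O(\log n)$ iterations. Both of their $(1+\varepsilon)$-approximations begin instead with a random sample, of vertices for coreness and of edges for the densest subgraph.

The two samples work for different reasons. An edge sample estimates the density of *all* vertex sets at once. A sample cannot do this for the degree of each vertex into each set. It preserves coreness because it is likely to be accurate along *one* deletion order, which the algorithm does not know when it samples. This suggests the following question.

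*Can the sample be replaced by a deterministic summary? If so, how large must the summary be, and how many looks at the graph does it take?*

**The streaming model.** Superconstant MPC lower bounds run into open problems in circuit complexity (Roughgarden et al., 2018), so we study the question in the streaming model. The edges of a simple graph on $V=\{1,\dots,n\}$ are listed in an arbitrary order. An algorithm reads this list $p$ times using $s$ bits of memory, and its output is a function of its final memory state. Running time is not restricted. With randomness, one pass and $\tilde O(n)$ bits give a $(1+\varepsilon)$-approximation for both problems (Esfandiari et al., 2015; 2018; McGregor et al., 2015).

### 1.1. Our Contributions

**$k$-core decomposition.** We first show that a few extra passes can replace randomness.

**Theorem 1.** *For every constant $\varepsilon\in(0,1)$ and every $1\le p\le\log n$, a deterministic $p$-pass algorithm computes a $(1+\varepsilon)$-approximation of the coreness of every vertex with $\tilde O(n^{1+1/p})$ bits of memory.*

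We know of no earlier deterministic algorithm that beats factor 2 with $n^{2-\Omega(1)}$ memory and $n^{o(1)}$ passes. The tradeoff is optimal.

**Theorem 2.** *Let $\alpha\ge1$ be a constant, $a=\lfloor\alpha\rfloor$, and $1\le p\le \frac{\log n}{20(a+1)\log\log n}$. Every deterministic $p$-pass algorithm that $\alpha$-approximates the coreness of every vertex needs*

*(i) $\tilde\Omega(n^{1+1/p}/a^p)$ bits, and*

*(ii) $\tilde\Omega(n^{1+1/((a+1)p+1)})$ bits.*

Part (i) matches Theorem 1 whenever $\alpha<2$ or $p$ is constant. Part (ii) and Theorem 1 show that, for every constant $\alpha>1$, the deterministic pass complexity with $\tilde O(n)$ memory is $\Theta(\log n/\log\log n)$.

**Degeneracy and densest subgraph.** The *degeneracy* is the largest coreness in the graph. Its complexity changes abruptly at factor 2.

**Theorem 3.** *For every constant $\alpha\in(1,2)$ and $1\le p\le\frac{\log n}{40\log\log n}$, the deterministic $p$-pass memory complexity of $\alpha$-approximating the degeneracy is $\tilde\Theta(n^{1+1/(p+1)})$. For every constant $\varepsilon>0$, one deterministic pass and $\tilde O(n)$ bits suffice for a $(2+\varepsilon)$-approximation of the degeneracy and for a $(1+\varepsilon)$-approximate densest subgraph.*

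The second statement follows by standard methods and is included for contrast.

### 1.2. Related Work

Anderson & Mayr (1984) showed that approximating the degeneracy is in NC above factor 2 and P-hard below it. Batched deletion gives deterministic constant-factor approximations in $O(\log n)$ passes (Bahmani et al., 2012; Farach-Colton & Tsai, 2014). Mitrović et al. (2026) study its simulation in MPC. The one-pass $(1+\varepsilon)$-approximations of degeneracy (Farach-Colton & Tsai, 2016) and coreness (Esfandiari et al., 2018) are randomized.

Earlier streaming lower bounds concern exact answers or small additive error. The exact degeneracy needs $\Omega(n^2)$ bits in one pass (Bera et al., 2020) and $\tilde\Omega(n^2/p^3)$ bits in $p$ passes (Assadi et al., 2024). These bounds hold for randomized algorithms, so they cannot extend to constant factors. Blin et al. (2026) prove lower bounds below factor 2 in the CONGEST model.

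Assadi et al. (2022) separated deterministic from randomized streaming for one-pass graph coloring. Chechik et al. (2026) note that no multi-pass analogue is known for that problem. Multi-pass separations are known for problems that encode equality testing, such as graph isomorphism (arXiv:2612.18900).

We borrow several tools. Lemma 5 adapts the analysis of greedy load balancing by Azar et al. (1995). Lemma 7 uses merging and halving (Chazelle & Matoušek, 1996; Bagchi et al., 2007). The idea that rarely corrected answers have short descriptions comes from adaptive data analysis (Roth & Roughgarden, 2010; Blum & Hardt, 2015). Our adversary is scheduled as in pointer chasing (Nisan & Wigderson, 1993) and uses the coupling method of Marton (1986). The gadget of Section 5, which turns a local event into the collapse of the whole graph, follows the idea of Anderson & Mayr (1984).

## 2. Preliminaries

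For a graph $H$, possibly weighted or directed, $d_H(v,S)$ is the total weight of the edges from $v$ to $S$. The *$k$-core* is the largest vertex set inducing minimum degree at least $k$. An $\alpha$-approximation of $x$ is a number in $[x,\alpha x]$. We write $\log$ for the base-2 logarithm, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. We assume that $n$ is large.

**Observation 4.** *If vertices are deleted one at a time, each with current degree at most $x$, then every deleted vertex has coreness at most $x$.*

Indeed, no vertex of a subgraph of minimum degree above $x$ can be the first of that subgraph to be deleted.

An event is *overwhelmingly likely* if it fails with probability $n^{-\omega(1)}$. By the Chernoff bound, a sum of independent variables in $[0,\Lambda]$ with mean at most $x/2$ exceeds $x$ with probability $e^{-\Omega(x/\Lambda)}$.

## 3. $(1+\varepsilon)$-approximate Coreness with $\tilde O(n^{1+1/p})$ Memory

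This section proves Theorem 1. We assume $\varepsilon\le1/4$ and fix a real threshold $k\in[1/2,2n]$. The goal is to separate coreness at least $(1+\varepsilon)k$ from coreness below $(1-\varepsilon)k$.

**Intuition.** Suppose we know a family of $n^{O(b)}$ candidate deletion orders. A deterministic summary with $\tilde O(nD)$ edges can be accurate, along each candidate, for all but $b/D$ vertices. At first every order is a candidate, so $b=n$.

After one pass, a correct order can be described as "follow the summary, except at these $O(n/D)$ vertices". We do not know the exceptions, but there are only $n^{O(n/D)}$ such descriptions. The second pass builds a summary for this smaller family, and so on. To keep the families nested, a new summary overrules the old ones only when it disagrees with them by a clear margin.

### 3.1. Discarding Edges of Dense Regions

Let $K=\lceil 2k\rceil$ and $L=2K(\lfloor\log n\rfloor+1)$. Every vertex has a *load*, initially zero. An arriving edge is rejected if both endpoints have load $L$. Otherwise it is accepted and charged to an endpoint of smaller load, whose load grows by one.

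Let $G_k$ be the graph of accepted edges. It has at most $nL=O(nk\log n)$ edges. We reset the loads in each pass, so every pass sees the same $G_k$.

**Lemma 5.** *Both endpoints of every rejected edge lie in the $K$-core of $G_k$. Consequently, $G$ and $G_k$ have the same $j$-core for every $j\le K$.*

*Proof.* Let $C$ be the $K$-core of $G_k$. The vertices outside $C$ can be ordered so that each has fewer than $K$ neighbors that come later or lie in $C$. Hence, for every $U$ disjoint from $C$, at most $K|U|$ edges of $G_k[U\cup C]$ touch $U$.

Let $U_i$ be the set of vertices outside $C$ with final load at least $2Ki$. Each vertex of $U_{i+1}$ was charged $2K$ edges while its load was at least $2Ki$. The other endpoints of these edges lie in $U_i\cup C$. Thus $2K|U_{i+1}|\le K|U_i|$, and no vertex outside $C$ reaches load $L$.

The $j$-core of $G$ contains $C$, and its vertices outside $C$ have no rejected edges. So it has minimum degree at least $j$ in $G_k$ as well. □

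From now on we write $d=d_{G_k}$.

### 3.2. A Summary for a Known Family

A *list* is a collection of at most $n+1$ subsets of $V$. We view each edge as two opposite arcs.

**Lemma 6.** *Let $B$ be a set of arcs, $\mathcal F$ a nonempty family of lists, $\lambda>0$, and $\tau=\ln(2n(n+1))/\lambda$. There is $B'\subseteq B$ with $|B'|\le|B|/2$ that has the following property. For every $\sigma\in\mathcal F$ there are $y_v\ge0$ with $\sum_v y_v\le\ln(e|\mathcal F|)/\lambda$ and*
$$|2d_{B'}(v,S)-d_B(v,S)|\le\lambda d_B(v,S)+\tau+y_v\qquad(v\in V,\ S\in\sigma).$$

*Proof.* Give the arcs independent uniform signs, and let $\Delta(v,S)$ be the signed count of arcs from $v$ to $S$. For a list $\sigma$, put
$$y_v=\max_{S\in\sigma}\big(|\Delta(v,S)|-\lambda d_B(v,S)-\tau\big)_+ .$$
Since $\mathbb E\,e^{\pm\lambda\Delta(v,S)}\le e^{\lambda^2d_B(v,S)/2}$, we have
$$\mathbb E\,e^{\lambda y_v}\le1+2(n+1)e^{-\lambda\tau}=1+1/n.$$
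The $y_v$ depend on disjoint sets of arcs, so $\mathbb E\,e^{\lambda\sum_v y_v}\le e$. Hence some signing satisfies $\sum_{\sigma\in\mathcal F}e^{\lambda\sum_v y_v}\le e|\mathcal F|$. Let $B'$ be its smaller sign class. □

**Lemma 7.** *Let $\eta\in(0,1)$ and $b,D\ge1$. Let $\mathcal F$ be a family of at most $(n+1)^{7b}$ lists, known before the pass. One deterministic pass computes a weighted digraph $H$ with the following property. For every $\sigma\in\mathcal F$ there are $z_v\ge0$ with $\sum_vz_v\le\eta kb/D$ and*
$$|d_H(v,S)-d(v,S)|\le\eta\, d(v,S)+\eta k+z_v\qquad(v\in V,\ S\in\sigma).$$
*The memory used is $\tilde O(nD/\eta^2)$, plus what is needed to enumerate $\mathcal F$.*

*Proof.* Put $m=2nL$, $h=\lceil\log m\rceil$, $\lambda=\eta/(2h)$, and $M=\lceil cnD\log^4n/\eta^2\rceil$ for a large constant $c$.

Keep buffers $B_0,\dots,B_h$, where arcs in $B_i$ have weight $2^i$. Arcs of $G_k$ enter $B_0$. Whenever $|B_i|\ge M$, find the subset of Lemma 6 by exhaustive search, move it to $B_{i+1}$, and empty $B_i$. No buffer ever holds more than $2M$ arcs. The total weight entering any level is at most $m$, so level $i$ is halved at most $m/(2^iM)$ times, and level $h$ never is. Let $H$ be the final content of the buffers.

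Let $H^{(i)}$ consist of the final contents of $B_0,\dots,B_{i-1}$ together with all arcs that ever entered $B_i$, the latter with weight $2^i$. Then $H^{(0)}=G_k$ and $H^{(h)}=H$. Fix $\sigma$ and sum Lemma 6 over the halvings of level $i$. Omitting the argument $(v,S)$, we obtain
$$|d_{H^{(i+1)}}-d_{H^{(i)}}|\le\lambda d_{H^{(i)}}+\frac{m\tau}{M}+y_{i,v},\qquad \sum_vy_{i,v}\le\frac{m\ln(e|\mathcal F|)}{M\lambda}.$$
Since $(1+\lambda)^h\le1+\eta$, iterating gives
$$|d_H-d|\le\eta d+\frac{2hm\tau}{M}+z_v,\qquad\text{where } z_v=2\sum_iy_{i,v}.$$
Here $2hm\tau/M=O(nk\log^4n/(\eta M))$ and $\sum_vz_v=O(nkb\log^4n/(\eta M))$. For large $c$ these are at most $\eta k$ and $\eta kb/D$, respectively. □

### 3.3. The Main Streaming Algorithm

A *rule* $\Phi$ answers DELETE or KEEP for every pair $(v,S)$ with $v\in S$. A *run* is a sequence $(v_1,\dots,v_r)$ of distinct vertices. Its *states* $S_i=V\setminus\{v_1,\dots,v_i\}$, for $0\le i\le r$, form a list.

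A run *follows $\Phi$ outside $Y$* if, for every $i$, either $v_i\in Y$, or $v_i$ is the smallest $v\in S_{i-1}\setminus Y$ with $\Phi(v,S_{i-1})=\text{DELETE}$. This property is preserved when we pass to a prefix or enlarge $Y$.

For a parameter $D\ge2$, let
$$b_j=n/D^j,\qquad \eta=\varepsilon/(8p),\qquad \gamma=4\eta k .$$
A bar denotes truncation at $2k$, so $\bar d=\min\{d,2k\}$.

The algorithm constructs rules $\Phi_0,\Phi_1,\dots$. Let $\mathcal F_j$ be the family of runs that follow $\Phi_j$ outside some set of at most $3b_j$ vertices. Such a run is determined by its length and by the names and positions of its exceptional vertices. So, when $b_j\ge1$,
$$|\mathcal F_j|\le(n+1)^{6b_j+1}\le(n+1)^{7b_j}.$$
Given $\Phi_j$, the family can be enumerated with $\tilde O(n)$ additional bits.

> **Input:** a stream of $G$, and parameters $k,\varepsilon,p,D$
> **Output:** a vertex set $C_k$
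>
> 1. Let $\Phi_0$ always answer KEEP.
> 2. For $j=1,\dots,p$, as long as $b_{j-1}\ge1$:
>    - In pass $j$, compute $H_j$ by Lemma 7 with $\mathcal F=\mathcal F_{j-1}$ and $b=b_{j-1}$.
>    - Let $\Phi_j(v,S)$ be DELETE if $\bar d_{H_j}(v,S)<k-(2j-1)\gamma$, KEEP if $\bar d_{H_j}(v,S)\ge k+(2j-1)\gamma$, and $\Phi_{j-1}(v,S)$ otherwise.
> 3. Starting from $S=V$, repeatedly remove the smallest vertex for which the last rule answers DELETE. Return the remaining set.
>
> **Algorithm 1:** Approximating the $k$-core deterministically

We say that $\Phi_j$ *errs* on $v$ at $S$ if it answers DELETE although $\bar d(v,S)\ge k+2j\gamma$, or KEEP although $\bar d(v,S)<k-2j\gamma$.

**Lemma 8.** *For every constructed rule $\Phi_j$ and every $\sigma\in\mathcal F_j$, there are at most $b_j$ vertices on which $\Phi_j$ errs at some state of $\sigma$.*

*Proof.* We use induction on $j$. The case $j=0$ holds because $b_0=n$.

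Let $j\ge1$. Call $v$ *accurate* along a run if $|\bar d_{H_j}(v,S)-\bar d(v,S)|\le\gamma$ at all its states. In Lemma 7, every vertex with $z_v\le\eta k$ is accurate. So along each run of $\mathcal F_{j-1}$, at most $b_{j-1}/D=b_j$ vertices are inaccurate. An accurate vertex $v$ has two properties at every state of the run.

(a) *The rule $\Phi_j$ does not err on $v$.* If it answers DELETE, then $\bar d_{H_j}<k+(2j-1)\gamma$, so $\bar d<k+2j\gamma$. The case of KEEP is symmetric.

(b) *If $\Phi_{j-1}$ does not err on $v$, then the two rules agree on $v$.* If $\Phi_{j-1}$ answers DELETE, then $\bar d<k+(2j-2)\gamma$. So $\bar d_{H_j}<k+(2j-1)\gamma$, and $\Phi_j$ answers DELETE too. Again KEEP is symmetric.

By (a), it suffices to prove $\mathcal F_j\subseteq\mathcal F_{j-1}$. Let $\sigma$ follow $\Phi_j$ outside $Y$, where $|Y|\le3b_j$. We show by induction on length that every prefix of $\sigma$ lies in $\mathcal F_{j-1}$. The empty prefix does.

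Suppose a prefix $\sigma'$ lies in $\mathcal F_{j-1}$, and let $\sigma''$ be the next prefix. Let $Y_1$ be the set of vertices on which $\Phi_{j-1}$ errs along $\sigma'$, and let $Y_2$ be the set of vertices that are inaccurate along $\sigma'$. Then $|Y_1|\le b_{j-1}$ and $|Y_2|\le b_j$.

By (b), the two rules agree outside $Y_1\cup Y_2$ at every state of $\sigma'$. These are exactly the states at which $\sigma''$ chooses a vertex. Hence $\sigma''$ follows $\Phi_{j-1}$ outside $Y\cup Y_1\cup Y_2$. This set has size at most $4b_j+b_{j-1}\le3b_{j-1}$, so $\sigma''\in\mathcal F_{j-1}$. □

*Proof of Theorem 1.* Take $D=2n^{1/p}$. The last rule $\Phi_j$ has $b_j<1$, and the run of Step 3 lies in $\mathcal F_j$. By Lemma 8, the rule never errs along this run.

Since $2j\gamma\le\varepsilon k$, every removed vertex had current degree below $(1+\varepsilon)k$ in $G_k$, and $C_k$ induces minimum degree at least $(1-\varepsilon)k$. By Observation 4 and Lemma 5, $C_k$ contains every vertex of coreness at least $(1+\varepsilon)k$ in $G$, and none of coreness below $(1-\varepsilon)k$.

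Run the algorithm in parallel for all thresholds $k=(1+\varepsilon)^i\le n$ with $i\ge-1$. Label $v$ by $(1+\varepsilon)^2k$ for the largest $k$ with $v\in C_k$, and by $0$ if there is none. This is a $(1+\varepsilon)^2/(1-\varepsilon)$-approximation, and we rescale $\varepsilon$. Each threshold stores at most $p\le\log n$ summaries of $\tilde O(nD)$ bits. □

## 4. Lower Bounds for $\alpha$-approximate Coreness

This section proves Theorem 2. Throughout, $\ell=\log n$, $k\ge\ell^5$ is an integer, and $w=k/\ell$.

**Intuition.** The stream consists of segments. For each segment, the adversary keeps a large family of graphs that the algorithm has not told apart.

Choose a set $T$ and an independent set $R$ about $k$ times larger. We show that any large family contains a graph in which most vertices of $T$ have almost all their neighbors in $R$. In that graph, deleting $R$ forces the deletion of most of $T$. The adversary can therefore extend a cascade of deletions *after* the algorithm has read the relevant segment. Each extension shrinks the cascade by a factor of about $k$, so $p$ extensions are possible when $k\approx n^{1/p}$.

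### 4.1. Planting One Step of a Cascade

A *host* is a graph $\Gamma$ with sets $U,W\subseteq V$ such that either $\Gamma$ is bipartite with sides $U$ and $W$, or $U=W=V$. Let $\nu$ be the distribution that keeps each edge of $\Gamma$ independently with probability $\theta\le\ell^{-4}$. We assume that all expected degrees are at most $k+1$.

A subgraph is *tame* if every degree is within $w$ of its expectation and any two vertices have at most $k/\ell^3$ common neighbors. By Chernoff bounds, the tame subgraphs have measure at least $1/2$.

A *target* is a random set $T=T_1\cup\dots\cup T_c\subseteq W$, with $c=O(1)$, of one of two kinds.

- It is *scattered* if the $T_j$ are independent and $T_j$ contains each vertex of $W$ independently with probability $t_j/|W|$, where $t_j\ge k$.
- It is a *block* if $\Gamma$ is bipartite, $c=1$, and $T_1$ is a uniformly random class of a partition of $W$ into sets of size $t_1$.

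Put $t=\sum_jt_j$. A *source* for $T$ is a set $R$, independent of the $T_j$, that contains each vertex of $U$ independently with probability $\rho=2\theta t$.

In the next lemma, $F$ is the part of the source that the cascade failed to delete, and $F'$ is the corresponding part of the target.

**Lemma 9.** *Suppose $\rho\le\ell^{-4}$ and $kt\le|W|/\ell^4$. Let $\mathcal A$ be a fixed family of tame graphs with $\nu(\mathcal A)\ge2^{-k|W|/\ell^8}$. With probability $1-O(1/\ell)$, the outcome $\omega=(R,T_1,\dots,T_c)$ has the following property.*

*For every $F\subseteq R$ with $|F|\le wt$, there are a set $F'\subseteq T$ with $|F'\cap T_j|\le t_j/\ell^2$ for all $j$, and a family $\mathcal A'\subseteq\mathcal A$ with $\nu(\mathcal A')\ge2^{-3n}\nu(\mathcal A)$, such that in every graph of $\mathcal A'$:*

*(A) each vertex of $T\setminus F'$ has at most $3w$ neighbors outside $R\setminus F$;*

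*(B) if $T$ is scattered, each vertex outside $T$ has at most $2w$ neighbors in $R\cup T$.*

*Proof.* Call $\omega$ *bad* if it lacks the property, and let $F=F(\omega)$ be a set that witnesses this. For other $\omega$, let $F=\emptyset$. Let $\mu$ be $\nu$ conditioned on $\mathcal A$. We couple $\omega$ with a graph $X\sim\mu$ so that $X$ is likely to satisfy (A) and (B).

*Step 1: coupling $X$ with $Z\sim\nu$.* Reveal $X$ one host edge at a time. Let $\pi_e$ be the conditional probability of $e\in X$ given the earlier edges. Using fresh coins, put $e$ in $Z$ with probability
$$\min\{1,\theta/\pi_e\}\ \text{ if } e\in X,\qquad \frac{(\theta-\pi_e)_+}{1-\pi_e}\ \text{ if } e\notin X .$$
Given the past of both graphs, $e\in Z$ has probability exactly $\theta$, so $Z\sim\nu$. Given all of $X$, the edges of $Z$ are independent, and each edge outside $X$ has probability at most $\theta$.

For $\pi\ge\theta$, the binary relative entropy satisfies $\mathrm{KL}(\pi\|\theta)\ge(\pi-\theta)^2/(2\pi)$. Also $|X|\le2k|W|$ and $\mathrm{KL}(\mu\|\nu)=\ln(1/\nu(\mathcal A))$. Cauchy–Schwarz and the chain rule give
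$$\mathbb E|X\setminus Z|=\sum_e\mathbb E(\pi_e-\theta)_+\le\sqrt{2\,\mathbb E|X|\cdot\mathrm{KL}(\mu\|\nu)}\le\frac{2k|W|}{\ell^4}.\tag{1}$$

*Step 2: generating $\omega$.* Draw the $T_j$ independently of $(X,Z)$. The event $|T|\le2t$ is overwhelmingly likely. If it fails, draw $R$ independently of everything else.

Otherwise, each $u\in U\setminus T$ has a $Z$-neighbor in $T$ with probability at most $\theta|T|\le\rho$, and these events are independent. Put all such $u$ in $R$. Add every other vertex of $U$ by an independent coin, chosen so that its total probability of being in $R$, given the $T_j$, is exactly $\rho$. Each coin has bias at most $\rho$. Now $\omega$ has the required distribution.

*Step 3: property (B).* Let $T$ be scattered, and fix $X$ and a vertex $v$. The expected number of neighbors of $v$ in $T$ is at most $2kt/|W|$. So it is overwhelmingly likely that there are at most $w$.

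Suppose $v\notin T$. The number of its neighbors that themselves have an $X$-neighbor in $T$ is at most
$$\sum_{x\in T\setminus\{v\}}|N_X(v)\cap N_X(x)|.$$
This sum has independent terms of size at most $k/\ell^3$, and its mean is at most $4k^2t/|W|\le4k/\ell^4$. It is overwhelmingly likely to be at most $w/2$.

Given $X$ and the $T_j$, each remaining neighbor of $v$ joins $R$ independently with probability at most $\theta|T|+\rho\le2\rho$. It is overwhelmingly likely that at most $w/2$ of them do. A union bound over $v$ gives (B).

*Step 4: property (A).* Let $v\in T$, and let $u\notin R\setminus F$ be an $X$-neighbor of $v$. By Step 2, one of three cases holds.

- The edge $uv$ lies in $X\setminus Z$. Let $F'$ be the set of vertices of $T$ with more than $w$ such edges. Since $T_j$ is independent of $(X,Z)$, inequality (1) gives $\mathbb E|F'\cap T_j|\le4t_j/\ell^3$. By Markov's inequality, $F'$ satisfies the required size bounds with probability $1-O(1/\ell)$.
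- The vertex $u$ lies in $T$. This is impossible for a block. For a scattered target, Step 3 bounds the number of such $u$ by $w$.
- The edge $uv$ lies in $Z$, and $u\in F\setminus T$. Condition on $\omega$, which fixes $F$. Given the $T_j$, whether $u$ lies in $R$ depends only on its coin and on its $Z$-edges to $T$. So the events $uv\in Z$ remain independent over $u\in F\setminus T$, and each has probability at most $\theta/\rho=1/(2t)$. Their expected number is at most $w/2$, and it is overwhelmingly likely that there are at most $w$.

*Step 5: conclusion.* Let $\mathcal B(\omega)$ be the set of graphs in $\mathcal A$ that satisfy (A) and (B) for $F(\omega)$ and some $F'$ of admissible size. We have shown that $\Pr[X\notin\mathcal B(\omega)]=O(1/\ell)$.

There are at most $2^n$ choices of $F'$, so $\mu(\mathcal B(\omega))\le2^{-2n}$ for every bad $\omega$. The graph $X$ is independent of the $T_j$, so a union bound over the at most $2^n$ values of $R$ gives
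$$\Pr[\omega\text{ is bad and }X\in\mathcal B(\omega)]\le2^{-n}.$$
Hence $\omega$ is bad with probability $O(1/\ell)$. □

**The adversary.** The adversary keeps a family of graphs for each variable segment, starting with all tame subgraphs of its host. Within a segment, edges are listed lexicographically. There are two operations.

- To *read* a segment, group its family by the memory state reached from the current state, and keep the group of largest measure. This loses a factor of at most $2^s$.
- To *plant* in a segment, replace its family $\mathcal A$ by the family $\mathcal A'$ of Lemma 9.

All choices are made in a fixed way. Every selection of graphs from the families left by the last pass leads to the same final memory state.

### 4.2. The Layered Construction

Take disjoint layers $V_0,\dots,V_p$ with $|V_i|=a^{p-i}N$. Partition $V_0$ into sets of size $k$, and partition $V_p$ into blocks of size $g$. The stream is
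$$P,\ X_p,\ X_{p-1},\ \dots,\ X_1,\ X_0 .$$
Here $P$ is a fixed graph on $V_p$ and possibly some extra vertices. For $i\ge1$, the host of $X_i$ is complete bipartite with $U=V_{i-1}$, $W=V_i$ and $\theta=k/|V_{i-1}|$. So a vertex has about $k$ neighbors in the previous layer and about $k/a$ in the next. The graph $X_0$ lies inside the parts of $V_0$.

**Lemma 10.** *Suppose $p=o(\ell)$, $(2k)^pg\le N/\ell^4$ and $ps+1\le kN/\ell^8$. Then there are two such streams $G^-$ and $G^+$, with $X_1,\dots,X_p$ tame, that lead to the same output and satisfy the following.*

*(a) In $G^-$, some vertices of $V_0\cup\dots\cup V_{p-1}$ can be discarded so that the other vertices of these layers keep degree at least $(1+1/a-o(1))k$, and each vertex of $V_p$ keeps $(1-o(1))k$ neighbors in $V_{p-1}$.*

*(b) In $G^+$, vertices of $V_0\cup\dots\cup V_{p-1}$ can be deleted one at a time, each with current degree at most $(1/a+o(1))k$, so that all but at most $g/\ell^2$ vertices of some block keep only $o(k)$ neighbors in $V_{p-1}$.*

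*Proof.* Let $t_i=(2k)^{p-i}g$, and draw independent sets $R_0,\dots,R_p$. The set $R_p$ is a random block. For $i<p$, the set $R_i$ contains each vertex of $V_i$ independently with probability $t_i/|V_i|$. Then $R_{i-1}$ is a source for $R_i$.

Let $X_0$ be the union of the cliques on the parts of $V_0$, without the edges that touch $R_0$. Put $F_0=\emptyset$.

For $i\ge1$, the adversary reads the family of $X_i$ in passes $1,\dots,i$, and obtains a family $\mathcal A_i$ of measure at least $2^{-ps-1}$. At the end of pass $i$, it plants in $\mathcal A_i$ with source $R_{i-1}$, target $R_i$ and $F=F_{i-1}$. It puts $F_i=F'$ and fixes $X_i$ to one graph of the resulting family. The size condition on $F$ holds because $|F_{i-1}|\le t_{i-1}/\ell^2\le wt_i$.

The family $\mathcal A_i$ depends only on $R_0,\dots,R_{i-2}$. Indeed, the fixed graph $X_{i-1}$ is first used in pass $i$, and it comes after $X_i$ in the stream. So Lemma 9 applies, and all $p$ plantings succeed with probability $1-O(p/\ell)=1-o(1)$. Call the resulting stream $G^+$.

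To obtain $G^-$, replace $X_p$ by the first graph of $\mathcal A_p$. The output does not change. This graph is independent of $R_{p-1}$, so it is overwhelmingly likely that in it every vertex has at most $w$ neighbors in $R_{p-1}$. Likewise, every part of $V_0$ has at most $w$ vertices in $R_0$. Fix an outcome in which all these events hold.

For (a), discard $R_0\cup\dots\cup R_{p-1}$. By tameness, property (B) and the last two events, every other vertex is within $O(w)$ of the stated degrees.

For (b), delete $R_0$, then $R_1\setminus F_1$, and so on up to $R_{p-1}\setminus F_{p-1}$. By (A), each vertex has degree at most $k/a+4w$ when it is deleted. Afterwards, the vertices of $R_p\setminus F_p$ have at most $3w$ neighbors left in $V_{p-1}$. □

*Proof of Theorem 2(i).* Let $g=1$ and $N_0=n/((p+1)a^p)$. Let $k$ be the largest multiple of $a$ with $(2k)^p\le N_0/(2\ell^4)$, and let $N$ be the largest multiple of $k$ not exceeding $N_0$. Then $k=\tilde\Omega(n^{1/p})$, and the bound on $p$ gives $k\ge\ell^5$. Let $P$ partition $V_p$ into cliques of size $k/a$. Unused vertices are isolated.

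Suppose $ps+1\le kN/\ell^8$, and let $\{v\}$ be the block in Lemma 10(b). Since $g/\ell^2<1$, the vertex $v$ is not an exception, so its coreness in $G^+$ is at most $(1/a+o(1))k$. By (a), its coreness in $G^-$ is at least $(1+1/a-o(1))k$.

The ratio is at least $a+1-o(1)>\alpha$, so the common output is wrong on one of the two graphs. Hence $s=\Omega(kN/(p\ell^8))=\tilde\Omega(n^{1+1/p}/a^p)$. □

### 4.3. A Construction without Shrinking Layers

The factor $a^p$ comes from the shrinking layers. We avoid it by running the whole cascade inside one vertex set.

*Proof of Theorem 2(ii).* Let $q=a+1$, $m=pq+1$ and $k=\lfloor(n/\ell^4)^{1/m}/(2q^2)\rfloor$. The bound on $p$ gives $k\ge\ell^{10}$. We show that an algorithm with $s\le kn/(2p\ell^8)$ fails.

The stream has segments $X_1,\dots,X_q$, with indices taken modulo $q$. The host of $X_i$ consists of the pairs $uv$ with $u+v\equiv i\pmod q$. We take $U=W=V$ and $\theta=qk/n$. The hosts are edge-disjoint, and all expected degrees are within $1$ of $k$.

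Put $t_m=k$ and $t_j=0$ for $j>m$. For $j<m$, put
$$t_j=2qk\,(t_{j+1}+\dots+t_{j+q-1}).$$
Then $t_j\le(2q^2k)^m\le n/\ell^4$. Draw independent sets $R_j$, where $R_j$ contains each vertex independently with probability $t_j/n$. The adversary proceeds in steps $i=1,\dots,m+q-2$.

1. If $i<q$, it decides that segment $X_i$ will always be presented without the edges touching $R_1\cup\dots\cup R_i$. The family of $X_i$ still consists of the unmodified graphs.
2. If $i\ge q$, it plants in $X_i$ with source $R_{i-q+1}$, target $R_{i-q+2}\cup\dots\cup R_{\min\{i,m\}}$, and $F=F_{i-q+1}$. Here $F_j$ is the union of the sets $F'\cap R_j$ from the plantings whose target includes $R_j$.
3. Then, if $i\le pq$, it reads $X_i$.

We check the hypotheses of Lemma 9.

- Everything up to step $i$ depends only on $R_1,\dots,R_i$. The family used at step $i$ has not changed since step $i-q$, so it is independent of its source and target.
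- Each family is read $p$ times and planted in $p$ times. Its measure stays at least $2^{-1-p(s+3n)}\ge2^{-kn/\ell^8}$.
- The set $F_j$ is known by the time $R_j$ serves as a source. That planting has $t=t_j/(2qk)$, so $\rho=t_j/n$ and $|F_j|\le qt_j/\ell^2\le wt$.

So all plantings succeed with probability $1-O(m/\ell)=1-o(1)$.

Let $G^+$ use any graphs from the final families. Delete $R_1\setminus F_1,\ R_2\setminus F_2,\ \dots,\ R_m\setminus F_m$ in this order. Consider a vertex of $R_j\setminus F_j$ when its turn comes. Steps $j,\dots,j+q-2$ guarantee that it has at most $3w$ remaining neighbors in each of $q-1$ different segments. Its degree is therefore at most $(1+o(1))k$. By Observation 4, this bounds the coreness of every vertex of $R_m\setminus F_m$.

To form $G^-$, omit the plantings at steps $i>pq$ and use the first graph of each affected family. All reading is finished by then, so the output is the same. The graph chosen for step $i$ is independent of $R_{i-q+1},\dots,R_m$. It is overwhelmingly likely that in this graph every vertex has at most $w$ neighbors in the union of those sets.

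Let $Q=R_1\cup\dots\cup R_{m-1}$. In each segment, every $R_j$ with $j<m$ is covered by the initial edge removal, by a planting, or by the preceding paragraph. By (B), a vertex outside $Q$ has $O(pw)=o(k)$ neighbors in the sets covered in the last two ways.

It remains to control the edges lost in the initial removals. For this, at step $i<q$ the adversary first restricts the family of $X_i$ to the graphs in which every vertex has at most $w$ neighbors in $R_1\cup\dots\cup R_i$. It is overwhelmingly likely that this union has size $O(n/\ell^4)$. In that case the restricted family still has measure at least $1/2$, by Chernoff bounds. The restriction depends only on $R_1,\dots,R_i$, so the checks above are unaffected.

Thus $V\setminus Q$ induces minimum degree $(q-o(1))k$ in $G^-$. It is overwhelmingly likely that $|R_m\setminus Q|\ge k/2$, while $|F_m|=o(k)$. So some vertex has coreness at least $(q-o(1))k$ in $G^-$ and at most $(1+o(1))k$ in $G^+$. Since $q>\alpha$, the algorithm fails. □

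## 5. Degeneracy and Densest Subgraph

This section proves Theorem 3. Let $\kappa$ be the degeneracy of $G$.

### 5.1. Upper Bound below Factor 2

A nonempty $k$-core has more than $k$ vertices, so we can now tolerate errors on $\varepsilon k$ of them. For each threshold $k$ of Section 3, we design a test that accepts if $\kappa\ge(1+2\varepsilon)k$ and rejects if $\kappa<(1-2\varepsilon)k$. The largest accepted threshold then gives a $(1+O(\varepsilon))$-approximation.

If $\varepsilon k<n^{1/(p+1)}$, store $G_k$ in full and apply Lemma 5.

Otherwise, run Algorithm 1 with $D=2n^{1/(p+1)}$, and accept if $|C_k|>\varepsilon k$. Let $Y$ be the set of vertices on which the last rule errs during Step 3. By Lemma 8, $|Y|\le n^{1/(p+1)}\le\varepsilon k$.

If the test accepts, then $C_k\setminus Y$ is nonempty and induces minimum degree at least $(1-2\varepsilon)k$. Conversely, suppose $\kappa\ge(1+2\varepsilon)k$. By Lemma 5, $G_k$ has a nonempty set $C$ inducing minimum degree at least $(1+2\varepsilon)k$. Then $C\setminus Y$ induces minimum degree at least $(1+\varepsilon)k$, so none of its vertices is removed, and the test accepts.

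Both cases use $\tilde O(n^{1+1/(p+1)})$ bits.

### 5.2. Lower Bound below Factor 2

Choose an integer $q\ge2$ with $2/(1+1/q)>\alpha$. We apply Lemma 10 with $a=1$ and $g=qk$.

Put $N_0=n/(p+1+q)$. Let $k$ be the largest multiple of $q$ with $(2k)^pqk\le N_0/(2\ell^4)$, and let $N$ be the largest multiple of $qk$ not exceeding $N_0$. Then $k=\tilde\Omega(n^{1/(p+1)})$ and $k\ge\ell^5$.

Arrange the blocks $T_1,T_2,\dots$ of $V_p$ in a cycle. Between $T_j$ and $T_{j+1}$, the graph $P$ has a *chain* of $q^2$ new groups with $k$ vertices each. Its edges are as follows.

- Consecutive groups are completely joined, and the last group is a clique.
- Each vertex of the first group has $k$ neighbors in $T_j$, and each vertex of $T_j$ has $k/q$ neighbors in the first group.
- Each vertex of the chain has $k/q$ neighbors in $T_{j+1}$, and each vertex of $T_{j+1}$ has $k$ neighbors in the chain.

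The last two items are realized by disjoint copies of $K_{k,k/q}$. The chains add $qN$ vertices in total.

Suppose $ps+1\le kN/\ell^8$. Every chain vertex has degree at least $2k-1$, and every vertex of $V_p$ has at least $k$ neighbors in $P$. By Lemma 10(a), $G^-$ has degeneracy at least $(2-o(1))k$.

In $G^+$, all vertices can be deleted with current degree at most $(1+1/q+o(1))k$, in the following order.

1. Perform the deletions of Lemma 10(b), and delete all but $o(k)$ vertices of the block $T_j$ that it provides.
2. Delete the next chain group by group. Each vertex has $o(k)$ remaining neighbors behind it, $k/q$ in $T_{j+1}$, and at most $k$ others.
3. Delete $T_{j+1}$. Each of its vertices has $k/q$ neighbors in the following chain and at most $k+w$ in $V_{p-1}$.
4. Continue around the cycle, ending with the rest of $T_j$.
5. Delete $V_{p-1},\dots,V_0$ in this order. Each vertex has at most $k+w$ neighbors left.

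The two degeneracies differ by a factor greater than $\alpha$, yet the outputs agree. Hence $s=\Omega(kN/(p\ell^8))=\tilde\Omega(n^{1+1/(p+1)})$.

### 5.3. Densest Subgraph and Factors above 2

Assume $G$ has an edge, and let $\delta$ be the largest average degree of a subgraph. Then $\kappa\le\delta\le2\kappa$.

For all powers of two $k,b\le2n$, apply Lemma 7 in the same pass, with $D=1$ and the family of lists $\{S\}$ with $|S|\le b$. For $b/2<|S|\le b$, sum the guarantee over $v\in S$. This gives an estimate $x$ of the average degree of $G_k[S]$, with relative error $\eta$ and additive error $3\eta k$.

The score $(x-3\eta k)/(1+\eta)$ never exceeds the average degree of $G[S]$. For the power of two with $\kappa<k\le2\kappa$, Lemma 5 gives $G_k=G$, and a densest subgraph scores at least $(1-14\eta)\delta$.

For a small enough constant $\eta$, a set of highest score is therefore a $(1+\varepsilon)$-approximate densest subgraph. Its score divided by $1-14\eta$ is a $(2+\varepsilon)$-approximation of $\kappa$. This completes the proof of Theorem 3. □

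## 6. Conclusions

Sampling makes the densest subgraph and the $k$-core decomposition look equally easy. Without it, the first still takes one pass with near-linear memory, while the second takes $\Theta(\log n/\log\log n)$ passes.

The only step of Algorithm 1 that needs superpolynomial time is the search for the signing in Lemma 6. We leave open whether a deterministic polynomial-time algorithm can achieve the tradeoff of Theorem 1.
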